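\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\JB}{\mathbf{J_B}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\title{A Short Proof of the Linear Convergence of C-FISTA\\ for Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

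\begin{document}
\maketitle

\begin{abstract}
Garner and Zhang proved that their algorithm C-FISTA minimizes
$H(\bB(\bx))+R(\bx)$ over a convex set at an accelerated linear rate. We give a
short, self-contained proof of their theorem with the same Lyapunov function and
the same constants. The contraction factor comes from one application of
convexity, to a function of a pair of points, and the only square expanded is
that of a sum of two vectors. The argument also shortens the usual proofs for
FISTA on strongly convex additive models.
\end{abstract}

%============================================================
\section{Introduction}
%============================================================
Consider the composite optimization model
\begin{equation}\label{eqn:model}
\begin{array}{ll}
\min & F(\bx):=H(\bB(\bx))+R(\bx)\\
\text{s.t.} & \bx\in\XX\subseteq\RR^n,
\end{array}
\end{equation}
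in which the set $\XX$ is nonempty, closed and convex, $H:\RR^m\to\RR$ and
$\bB:\RR^n\to\RR^m$ are continuously differentiable, and $R:\RR^n\to\RR$ is
convex. The choice $\bB(\bx)=\bx$ gives the additive model, for which Beck and
Teboulle \cite{BT09} built FISTA from Nesterov's accelerated gradient method. If
$H$ is $\mu$-strongly convex with $L$-Lipschitz gradient, suitable variants of
FISTA solve the additive model at the rate $(1-\sqrt{\mu/L})^k$
\cite{B17,CC19,CP16,N04}. New Lyapunov proofs of this rate continue to appear
\cite{BA25,LW26,L25}.

Garner and Zhang \cite{GZ23} introduced C-FISTA to treat nonlinear $\bB$. Their
main result \cite[Theorem~1]{GZ23} says that each iteration multiplies a
Lyapunov function by at most an explicit factor $1-\theta<1$. In this paper we
give a simpler proof of that result.

\subsection{Main Contributions}
Our first contribution is the proof itself. C-FISTA keeps a pair
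$(\bx^k,\bz^k)$ and linearizes $H\circ\bB$ at an intermediate point $\by^k$.
Making the same linearization in the Lyapunov function gives a convex function
$\Phi$ of a pair of points. Strong convexity says exactly that $\Phi\le0$ at the
pair $(\bx^*,\by^k)$, where $\bx^*$ is the minimizer. Moving a fraction $\theta$
of the way from $(\bx^k,\bz^k)$ to $(\bx^*,\by^k)$ therefore gains a factor
$1-\theta$. The optimality condition of the proximal step then shows that the
next value of the Lyapunov function is at most the value of $\Phi$ at the pair
reached.

Our second contribution concerns the additive model. The shortest proofs we know
in that case use strong convexity once more, along the segment from $\bx^k$ to
$\bx^*$, and must then recombine a difference of squared norms. Both steps
disappear here. The individual inequalities we use are classical. What is new,
to our knowledge, is the use of the pair $(\bx^*,\by^k)$ as a comparison point
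for a single convex function.

\subsection{Organization of the Paper}
Section~\ref{sec:alg} states the assumptions and the algorithm and contains the
whole proof. Section~\ref{sec:compare} compares the argument with earlier ones
and records what it borrows from them. Section~\ref{sec:concl} concludes.

%============================================================
\section{The Composite Optimization Algorithm}\label{sec:alg}
%============================================================
Let $\JB$ denote the Jacobian of $\bB$. We assume there are constants
$\mu,L,r,\tau>0$ and $\xi\ge0$ such that the following hold, where $\bx$ and
$\by$ range over $\spn(\XX)$:
\begin{itemize}
\item[{\bf(A0)}] $H$ is $\mu$-strongly convex and $\nabla H$ is $L$-Lipschitz.
\item[{\bf(A1)}] $\|\bB(\bx)-\bB(\by)\|^2\le r\|\bx-\by\|^2$.
\item[{\bf(A2)}] $\|\bB(\bx)-\bB(\by)\|^2\ge\tau\|\bx-\by\|^2$.
\item[{\bf(A3)}]
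$\big|\nabla H(\bB(\by))^\top\big(\JB(\bx)-\JB(\by)\big)(\bx-\by)\big|
\le\xi\|\bx-\by\|^2$.
\end{itemize}
When $\tau\mu-\xi>0$, the parameters of the algorithm are
\begin{equation}\label{eqn:params}
\sigma:=\tau\mu-\xi,\qquad \ell:=rL,\qquad
\theta:=\frac{\sqrt{\sigma(\ell-\xi)}}{\ell},\qquad
\alpha:=\sqrt{\frac{\ell-\xi}{\sigma}}.
\end{equation}
Linearizing $H\circ\bB$ at $\by$ turns $F$ into the convex function
\[
M_{\by}(\bx):=H(\bB(\by))+\nabla H(\bB(\by))^\top\JB(\by)(\bx-\by)+R(\bx).
\]
In this notation C-FISTA is Algorithm~\ref{alg:cfista}.

\begin{algorithm}[ht]
\caption{C-FISTA \cite{GZ23}}\label{alg:cfista}
\begin{algorithmic}
\STATE \textbf{Step 0.} Take $\bx^0,\bz^0\in\XX$ and set $k:=0$.
\STATE \textbf{Step 1.} Compute
\begin{align}
\by^k&:=\frac{\bx^k+\theta\bz^k}{1+\theta},\label{eqn:y}\\
\bx^{k+1}&:=\operatorname*{arg\,min}_{\bx\in\XX}
 \Big\{M_{\by^k}(\bx)+\frac{\ell}{2}\|\bx-\by^k\|^2\Big\},\label{eqn:x}\\
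\bz^{k+1}&:=(1-\theta)\bz^k+\theta\by^k+\alpha(\bx^{k+1}-\by^k).\label{eqn:z}
\end{align}
\STATE \textbf{Step 2.} Increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

\subsection{Discussion of Assumptions}
The assumptions of \cite{GZ23} imply ours. Conditions (A0), (A2) and (A3) are
assumed there, and each component $B_i$ is taken to be $\bar L_i$-Lipschitz.
Summing squares gives (A1) with the same constant $r=\sum_i\bar L_i^2$ as in
\cite{GZ23}. That paper also assumes that $H\circ\bB$ is convex and that each
$B_i$ is $C^2$ with Lipschitz gradient. We do not need these conditions.

We leave aside the trivial case $\XX=\{\mathbf{0}\}$. Then $\tau\le r$ and
$\mu\le L$, so $0<\sigma\le\ell-\xi\le\ell$ and $\theta\in(0,1]$. By induction,
all iterates lie in $\spn(\XX)$. Beyond this, the assumptions serve only to bound
the error of the linearization.

\begin{lemma}\label{lem:error}
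For all $\bx,\by\in\spn(\XX)$,
\begin{equation}\label{eqn:error}
\frac{\sigma}{2}\|\bx-\by\|^2\;\le\;F(\bx)-M_{\by}(\bx)\;\le\;
\frac{\ell+\xi}{2}\|\bx-\by\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bh:=\bx-\by$, $\bp:=\nabla H(\bB(\by))$ and
$\bw:=\bB(\bx)-\bB(\by)=\int_0^1\JB(\by+t\bh)\bh\,dt$. Then
\[
F(\bx)-M_{\by}(\bx)=\Big[H(\bB(\bx))-H(\bB(\by))-\bp^\top\bw\Big]
+\int_0^1\bp^\top\big(\JB(\by+t\bh)-\JB(\by)\big)\bh\,dt .
\]
By (A0) the bracket lies between $\frac{\mu}{2}\|\bw\|^2$ and
$\frac{L}{2}\|\bw\|^2$, so by (A1) and (A2) it lies between
$\frac{\tau\mu}{2}\|\bh\|^2$ and $\frac{rL}{2}\|\bh\|^2$. By (A3) the integrand
has absolute value at most $\xi t\|\bh\|^2$, which integrates to
$\frac{\xi}{2}\|\bh\|^2$.
\end{proof}

\subsection{Convergence Analysis}
We use the first-order optimality condition of \eqref{eqn:x}:
\begin{equation}\label{eqn:opt}
M_{\by^k}(\bx^{k+1})+\ell\,(\bx^{k+1}-\by^k)^\top(\bx^{k+1}-\bu)
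\le M_{\by^k}(\bu)\qquad\text{for all }\bu\in\XX .
\end{equation}
(To verify it, compare $\bx^{k+1}$ with $(1-t)\bx^{k+1}+t\bu$ in \eqref{eqn:x},
use the convexity of $M_{\by^k}$, divide by $t$ and let $t\downarrow0$.)

\begin{theorem}[Garner and Zhang \cite{GZ23}]\label{thm:main}
Suppose that (A0)--(A3) hold with $\tau\mu-\xi>0$. Let $\bx^*$ solve
\eqref{eqn:model}, and along the iterates of C-FISTA define
\[
E_k:=F(\bx^k)-F(\bx^*)+\frac{\tau\mu-\xi}{2}\,\|\bz^k-\bx^*\|^2 .
\]
Then, with $\theta=\sqrt{(\tau\mu-\xi)(rL-\xi)}\,/(rL)$, for every $k\ge0$,
\[
E_{k+1}\le(1-\theta)E_k
\qquad\text{and}\qquad
F(\bx^k)-F(\bx^*)\le(1-\theta)^kE_0 .
\]
\end{theorem}

\begin{proof}
Subtract a constant from $R$ so that $F(\bx^*)=0$. Fix $k$ and write
$M:=M_{\by^k}$. The function
\[
\Phi(\ba,\bb):=M(\ba)+\frac{\sigma}{2}\|\bb-\bx^*\|^2
\]
is convex, and the lower bound in \eqref{eqn:error} gives
$\Phi(\bx^k,\bz^k)\le E_k$ and $\Phi(\bx^*,\by^k)\le F(\bx^*)=0$. Hence
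\begin{equation}\label{eqn:convex}
\Phi(\bu,\bv)\le(1-\theta)E_k,\qquad\text{where}\quad
(\bu,\bv):=(1-\theta)(\bx^k,\bz^k)+\theta(\bx^*,\by^k).
\end{equation}

Put $\bd:=\bx^{k+1}-\by^k$, so that $\bz^{k+1}=\bv+\alpha\bd$. By \eqref{eqn:y},
\begin{equation}\label{eqn:link}
\bu+\theta(\bv-\bx^*)=(1-\theta)(\bx^k+\theta\bz^k)+\theta^2\by^k=\by^k .
\end{equation}
Since $\sigma\alpha^2=\ell-\xi$ and $\sigma\alpha=\theta\ell$, and since
$\bu\in\XX$,
\begin{align*}
E_{k+1}
&\le M(\bx^{k+1})+\frac{\ell+\xi}{2}\|\bd\|^2
     +\frac{\sigma}{2}\|\alpha\bd+(\bv-\bx^*)\|^2
     &&\text{by \eqref{eqn:error}}\\
&= M(\bx^{k+1})+\ell\,\bd^\top\big(\bd+\theta(\bv-\bx^*)\big)
     +\frac{\sigma}{2}\|\bv-\bx^*\|^2\\
&= M(\bx^{k+1})+\ell\,\bd^\top(\bx^{k+1}-\bu)
     +\frac{\sigma}{2}\|\bv-\bx^*\|^2
     &&\text{by \eqref{eqn:link}}\\
&\le\Phi(\bu,\bv)
     &&\text{by \eqref{eqn:opt}.}
\end{align*}
With \eqref{eqn:convex} this gives $E_{k+1}\le(1-\theta)E_k$, and so
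$F(\bx^k)-F(\bx^*)\le E_k\le(1-\theta)^kE_0$.
\end{proof}

\begin{remark}
The optimality of $\bx^*$ was never used, so Theorem~\ref{thm:main} holds with
any point of $\XX$ in its place. The endpoint $\theta=1$, which occurs when
$\xi=0$ and $\tau\mu=rL$, needs no separate treatment.
\end{remark}

\begin{remark}\label{rem:affine}
When $\xi=0$, as for affine $\bB$, the second half of the proof has a direct
reading. In that case $\sigma=\theta^2\ell$ and $\alpha=1/\theta$, so
\eqref{eqn:link} gives
\[
\Phi(\bu,\bv)=M(\bu)+\frac{\ell}{2}\|\bu-\by^k\|^2
\qquad\text{and}\qquad
\frac{\sigma}{2}\|\bz^{k+1}-\bx^*\|^2=\frac{\ell}{2}\|\bu-\bx^{k+1}\|^2 .
\]
The first quantity is the objective of \eqref{eqn:x} at $\bu$. This objective is
$\ell$-strongly convex, so at $\bu$ it exceeds its minimum over $\XX$ by at least
the second quantity. The minimum is at least $F(\bx^{k+1})$ by
\eqref{eqn:error}, and $E_{k+1}\le\Phi(\bu,\bv)$ follows.
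\end{remark}

%============================================================
\section{Comparison with Earlier Proofs}\label{sec:compare}
%============================================================
The only earlier proof of Theorem~\ref{thm:main} for nonlinear $\bB$ that we
know is that of \cite{GZ23}. There are many proofs for the additive model, where
$r=\tau=1$, $\xi=0$ and $\theta=\sqrt{\mu/L}$. Some of them also allow variable
parameters or a strongly convex $R$, so we compare only the steps that remain
without these features. We keep the normalization $F(\bx^*)=0$.

\subsection{Proofs with Two Comparison Points}
Garner and Zhang derive a proximal gradient inequality for $F$ and evaluate it
at $\bx^k$ and at $\bx^*$. They estimate $\|\bz^{k+1}-\bx^*\|^2$ separately, form
a weighted sum of the three inequalities, and check that the leftover squares and
inner products cancel. Brice\~no-Arias \cite[Theorem~3.1]{BA25} and Li and Wang
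\cite[Lemma~3.10]{LW26} start from the same two points. They remove the leftover
terms by repeated use of the identity for the squared norm of an affine
combination. Liu's concise proof \cite[Theorem~8]{L25}, for $R=0$ and
$\XX=\RR^n$, expands the square of a sum of three vectors and regroups the result
with the three-point identity.

In our proof the optimality condition is used at one point. The function values
and the squared distances are averaged together in \eqref{eqn:convex}, which
leaves no terms to be cancelled later. Lemma~\ref{lem:error} also replaces the
three integrations along segments in \cite{GZ23} by one.

\subsection{Proofs with One Comparison Point}
The shortest earlier route we know for the additive model is that of Chambolle
and Pock \cite[Appendix~B]{CP16} and Beck \cite[Theorem~10.42]{B17}; see also
\cite[Section~4]{CC19}. In our notation, with
$\bu=(1-\theta)\bx^k+\theta\bx^*$, it rests on three inequalities:
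\begin{gather}
F(\bx^{k+1})+\frac{L}{2}\|\bu-\bx^{k+1}\|^2
 \le F(\bu)+\frac{L-\mu}{2}\|\bu-\by^k\|^2,\label{eqn:old1}\\
F(\bu)\le(1-\theta)F(\bx^k)
 -\frac{\mu\theta(1-\theta)}{2}\|\bx^k-\bx^*\|^2,\label{eqn:old2}\\
(L-\mu)\|\bu-\by^k\|^2-\mu\theta(1-\theta)\|\bx^k-\bx^*\|^2
 \le(1-\theta)\mu\|\bz^k-\bx^*\|^2.\label{eqn:old3}
\end{gather}
Inequality \eqref{eqn:old1} is obtained from the argument of
Remark~\ref{rem:affine} by a further passage from $M(\bu)$ to $F(\bu)$.
Inequality \eqref{eqn:old2} is the strong convexity of $F$ along a segment, and
\eqref{eqn:old3} requires its own computation with the iterates.

By keeping $M(\bu)$, we stop one step before \eqref{eqn:old1} and replace all
that follows by \eqref{eqn:convex}. The distance $\|\bx^k-\bx^*\|$ never appears,
and there is no counterpart of \eqref{eqn:old3}. Moreover, \eqref{eqn:old1}
presupposes a step size at most the reciprocal of the smoothness constant. For
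$\xi>0$ the step $1/(rL)$ of C-FISTA exceeds $1/(rL+\xi)$, so those results do
not yield Theorem~\ref{thm:main} directly from Lemma~\ref{lem:error}.

\subsection{Borrowed Ingredients}
The algorithm, the Lyapunov function and the two estimates in
Lemma~\ref{lem:error} are taken from \cite{GZ23}. Identity \eqref{eqn:link} and
the convexity of the squared distance at $\bv$ are used there as well, and the
point $\bv$ goes back to Nesterov's estimate sequences \cite[Section~2.2]{N04}.
The point $\bu$ is standard. Tseng \cite{T08} applies the convexity of the
linearized objective at such a point in the case without strong convexity.
Ghadimi and Lan \cite{GL12} combine a lower model with the convexity of the
squared norm in the strongly convex case, for a method whose proximal step
updates the other sequence.

%============================================================
\section{Conclusions}\label{sec:concl}
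%============================================================
The linear convergence of C-FISTA reduces to the chain
\[
E_{k+1}\le\Phi(\bu,\bv)
\le(1-\theta)\,\Phi(\bx^k,\bz^k)+\theta\,\Phi(\bx^*,\by^k)
\le(1-\theta)E_k .
\]
The composite structure enters only through the error bounds \eqref{eqn:error}
at $\by^k$. The upper bound is needed only at $\bx^{k+1}$, where it can be tested
during the iteration, so the same chain may be a convenient starting point for
the adaptive versions of C-FISTA that \cite{GZ23} proposes as future work.

\end{document}
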